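# Two Filtered Projection-based Integrators Approximate Every Scale-Invariant Fading-Memory Operator on Band-Pass Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filtered hybrid integrator-gain system (FHIGS) is a projected first-order element with one linear filter driving its dynamics and another setting its constraint. This paper determines how much the design of such filters can achieve in steady state. We prove that two FHIGS in series, with stable rational filters, approximate every time-invariant fading-memory operator that commutes with real scaling, uniformly over bounded signals with spectrum in a given band away from zero. One FHIGS does not, and neither does any fixed number in parallel. The same construction addresses the gain-loss problem. For every $N$ and every continuous frequency response with real limits at zero and infinity, causal or not, two FHIGS reproduce that response on all sums of $N$ sinusoids of arbitrary unknown frequencies. The error is arbitrarily small relative to the sum of the amplitudes. In feedback, this removes the waterbed effect for such disturbances while retaining global exponential convergence. By contrast, $k$ memoryless elements in parallel do no better than a linear filter once there are $3k+2$ tones. The filters depend on the target, the signal class and the accuracy, and their orders and gains are not bounded.

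## I. Introduction

Linear time-invariant (LTI) controllers cannot shape gain and phase independently [2]. This has motivated the Clegg integrator [3], the split-path filter [4], and the hybrid integrator-gain system (HIGS) [5], which provably avoids overshoot limitations of LTI control [6]. The phase advantage of these elements is usually read from a describing function, and so concerns one sinusoid at a time. A second sinusoid changes the switching instants and can almost annihilate the response to the first. This is the *gain-loss problem* [7].

Chu, van den Eijnden, Heertjes and Heemels [1] introduced FHIGS, in which separate filters feed the integrator and the projection. They obtained additional phase lead, and reduced gain loss by placing a notch at a known interfering frequency. Related filters are used in reset control [8], and recent work provides frequency-domain tools for analyzing a given nonlinear system [9], [10]. These results raise a synthesis question. If the filters may be chosen freely, which behaviors can be realized, and how many projections are needed?

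Existing results suggest that the number of nonlinear elements should grow with the task. The approximation theorem of Boyd and Chua [11] uses a nonlinearity with an unbounded number of arguments. Adaptive rejection of unknown sinusoids uses more adapted parameters for more tones [12]. A fixed number of nonlinear nodes is known to suffice if the activation function is specially constructed [13]. One node can also emulate many if it is time-multiplexed by an external clock [14], [15]. An FHIGS has neither resource: it is piecewise linear and time-invariant, and it comes to rest when its input does.

Our construction borrows time-multiplexing from [14], [15], but lets the first FHIGS generate the clock from the input. The contributions are as follows.

1. We characterize the operators that two FHIGS in series approximate on bounded band-pass signals. They are exactly the time-invariant, scale-invariant operators with fading memory (Theorem 1).
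2. For each fixed $N$, two FHIGS approximately assign gain and phase to $N$ simultaneous tones over the whole frequency axis (Theorem 2).
3. No fixed number of parallel FHIGS has the first property (Theorem 3). In the memoryless limit, parallel elements cannot beat LTI filters on many tones (Theorem 4).
4. Two FHIGS remove the waterbed effect for $N$-tone disturbances (Corollary 1).

Section II describes the system and Section III states the main results, which are proved in Section IV. Section V treats parallel structures. Section VI gives examples and Section VII concludes.

## II. Projected dynamics of two FHIGS in series

### A. System description

Let $v_1,v_2$ be the outputs of the two filters, and let $I(v_2)$ be the interval with endpoints $k_1v_2$ and $k_2v_2$. The projected dynamics of [1] can be written, almost everywhere in time, as

$$\dot x_h=-\alpha_hx_h+\omega_hv_1-\lambda,\qquad x_h\in I(v_2),\tag{1}$$

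with $\alpha_h\ge0$, $\omega_h>0$ and $k_1<k_2$. The term $\lambda$ lies in the normal cone to $I(v_2)$ at $x_h$. It can be positive only at the upper endpoint and negative only at the lower one. For locally Lipschitz $v_2$ and bounded measurable $v_1$, (1) reduces to a sweeping process and has a unique solution from each admissible initial state [16].

Our construction uses $k_1=-1$, $k_2=1$ and $\alpha_h=\omega_h=\alpha>0$. We denote this element by $\mathcal H_\alpha(v_1,v_2)$. A *cascade* is a system

$$x_1=\mathcal H_\alpha(F_1u,F_2u),\qquad x_2=\mathcal H_\alpha(F_3x_1,F_4x_1),\qquad y=F_0u+F_5x_2.\tag{2}$$

All filters are scalar, real rational, proper and stable, and $F_1,\dots,F_5$ are strictly proper.

### B. Incremental attractivity and the memoryless limit

Let $\operatorname{sat}(v_1,v_2)$ be the projection of $v_1$ onto $[-|v_2|,|v_2|]$.

**Lemma 1.** *Two solutions $x,x'$ of $\mathcal H_\alpha$, with inputs $(v_1,v_2)$ and $(v_1',v_2')$, satisfy*

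$$|x(t)-x'(t)|\le e^{-\alpha(t-t_0)}|x(t_0)-x'(t_0)|+\max_{i=1,2}\ \sup_{[t_0,t]}|v_i-v_i'|.\tag{3}$$

*Hence bounded inputs on $\mathbb R$ give a unique solution on $\mathbb R$, the steady state. If both inputs have Lipschitz constant $\Lambda$, it is within $\Lambda/\alpha$ of $\operatorname{sat}(v_1,v_2)$.*

The proof is in the appendix. Applying (3) on $[t/2,t]$ to each element in turn shows that, for bounded $u$, all solutions of (2) converge exponentially to one steady state. From now on, $y$ denotes the steady-state output.

## III. Achievable steady-state responses

### A. Band-pass inputs

Fix $0<\omega_a<\omega_b<\infty$. Let $\mathcal B$ be the set of continuous $u:\mathbb R\to[-1,1]$ whose distributional Fourier transform is supported in $\omega_a\le|\omega|\le\omega_b$.

An operator $\mathcal N$ on $\mathcal B$ is *admissible* if it has the following properties.

- Time invariance: $(\mathcal Nu)(t)=f(u(t+\cdot))$ for some $f:\mathcal B\to\mathbb R$.
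- Fading memory: $f$ is continuous under locally uniform convergence.
- Scale invariance: $f(cu)=cf(u)$ for all $c\in[-1,1]$.

Causality is not required.

**Theorem 1.** *An operator $\mathcal N$ on $\mathcal B$ is admissible if and only if, for every $\varepsilon>0$, some cascade (2) satisfies*

$$|y(t)-(\mathcal Nu)(t)|\le\varepsilon\qquad\text{for all }u\in\mathcal B,\ t\in\mathbb R.$$

In particular, every feedforward network of stable filters and elements $\mathcal H_\alpha$, however large, can be approximated on $\mathcal B$ using two elements.

### B. Multi-tone inputs of arbitrary frequency

A *target response* is a continuous function $T:[0,\infty]\to\mathbb C$ with $T(0)$ and $T(\infty)$ real. For an $N$-tone input we write

$$u(t)=\sum_{l=1}^N\operatorname{Re}\big(a_le^{j\omega_lt}\big),\qquad (Tu)(t)=\sum_{l=1}^N\operatorname{Re}\big(T(\omega_l)a_le^{j\omega_lt}\big).\tag{4}$$

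**Theorem 2.** *For every target response $T$, every $N$ and every $\varepsilon>0$, some cascade (2) satisfies*

$$|y(t)-(Tu)(t)|\le\varepsilon\sum_{l=1}^N|a_l|$$

*for all $t\in\mathbb R$, all $a_l\in\mathbb C$ and all $\omega_l\in[0,\infty)$.*

The frequencies may be arbitrarily close or commensurate. The bound includes all harmonics and intermodulation products.

**Remark 1.** Extend $T$ by $T(-\omega)=\overline{T(\omega)}$. Already on single tones, every stable LTI filter has worst-case relative error at least $d(T):=\inf_{F\in H_\infty}\|T-F\|_\infty$. By Nehari's theorem [17],

$$d(T)=\sup\big\{\|Tv\|_{L_2(-\infty,0)}:\ v\in L_2(0,\infty),\ \|v\|_2=1\big\},\tag{5}$$

where $T$ acts as a Fourier multiplier. This is positive for every noncausal $T$.

## IV. Construction of the filters

Both elements operate close to the split-path law $|v_2|\operatorname{sgn}v_1$ of [4]. The first produces a singularity at each peak of its input, and the jumps in its derivatives encode the Taylor coefficients there. The filter $F_3$ turns this singularity into a long sequence of linear measurements of those coefficients. The filter $F_4$ opens the sector of the second element briefly for each measurement. The second element therefore evaluates a layer of threshold units one at a time, and $F_5$ adds the results.

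### A. Prefiltering and switching events

Let $\varphi_0$ be the impulse response of $e^{-\sqrt{s+1}}$. It is a Schwartz function that vanishes for $t\le0$. Put $g=\dot\varphi_0*u$. Let $\mathcal G$ be the set of these $g$, where $u$ ranges either over $\mathcal B$ or over the inputs (4) with $N$ fixed and $\sum|a_l|\le1$.

**Lemma 2.** *In both cases the following hold.*

- *(G1) $\mathcal G$ consists of real-analytic functions. It is invariant under shifts and under multiplication by $c\in[-1,1]$. It is compact for locally uniform convergence of all derivatives.*
- *(G2) If $g\ne0$, then $g^2$ has a strict local maximum at some $t<0$.*
- *(G3) There is $C_0$ such that $\max_{[0,1]}|g|\le C_0/\nu^2$ whenever $\dot g$ has at least $\nu\ge1$ zeros in $[0,1]$.*

The proof is in the appendix. For $g\neq0$, define

$$\sigma=\operatorname{sgn}(g\dot g),\qquad p=\sigma g=|g|\operatorname{sgn}\dot g.$$

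An *event* is a time $\tau$ at which $\sigma$ changes sign. Its direction is $e(\tau)=\tfrac12(\sigma(\tau+)-\sigma(\tau-))=\pm1$. For $g=0$ we take $p=0$, with no events. Sums over $\tau$ always run over events.

For a compact interval $W$, put $V_W(g)=\sum_{\tau\in W}|g(\tau)|+\int_W|\dot g|$. We use two consequences of Lemma 2.

**(E1)** *$V_W$ is bounded on $\mathcal G$, and $V_W(g)\to0$ as $g\to0$.* Events with $g(\tau)\ne0$ are zeros of $\dot g$. By (G3), their contribution on a unit interval is at most $\nu\max|g|\le(C_0\max|g|)^{1/2}$.

**(E2)** *Outside any neighborhood of $0$, the number of events in $W$ is bounded.* For $g\ne0$, the function $g\dot g$ is analytic and not identically zero. It therefore has finitely many zeros in $W$, each of finite order. Rolle's theorem bounds the number of zeros for all nearby members of $\mathcal G$, and compactness gives a uniform bound.

### B. Representation by switching events

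Write $J(t)=(g(t),\dot g(t),\dots,g^{(M)}(t))$, and let $\mathbb S^M$ be the unit sphere in $\mathbb R^{M+1}$.

**Lemma 3.** *Let $f:\mathcal G\to\mathbb R$ be continuous and scale-invariant, and let $\varepsilon>0$. There are $L$, $M$ and a continuous $m\ge0$, compactly supported in $(0,L)\times\mathbb S^M$, such that*

$$\Big|f(g)-\sum_\tau e(\tau)|g(\tau)|\,\Theta(-\tau,J(\tau))\Big|\le2\varepsilon\quad\text{for all }g\in\mathcal G,\tag{6}$$

*where $\Theta(\Delta,J)=\int_{\mathbb S^M}\operatorname{sgn}\langle w,J\rangle\,m(\Delta,w)\,dw$.*

*Proof. Step 1: distributing $f$ over events.* For $\beta\in C_c^\infty(-\infty,0)$, let

$$Z_\beta(g)=\sum_\tau e(\tau)g(\tau)^2\beta(\tau)=-\tfrac12\int\sigma\,\frac{d}{dt}(\beta g^2)\,dt.$$

By dominated convergence, the integral is continuous on $\mathcal G$, including where events merge. Also $Z_\beta(cg)=c^2Z_\beta(g)$.

By (G2), each $g\ne0$ has $Z_\beta(g)\ne0$ for some $\beta$. Choose finitely many $\beta_i$ such that $Q=\sum_iZ_{\beta_i}^2$ is positive on the compact set $\{|f|\ge\varepsilon\}$. Choose $L$ so that their supports lie in $(-L,0)$, and set $r(g)=|f(g)|+\max_{[-L,0]}|g|$. For $g\ne0$, define

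$$b(t,g)=\frac{|g(t)|\,f(g)\sum_i\beta_i(t)Z_{\beta_i}(g)}{Q(g)+\delta\,r(g)^4}.$$

Then

$$\sum_\tau e(\tau)|g(\tau)|\,b(\tau,g)=\frac{fQ}{Q+\delta r^4},$$

which is within $\varepsilon$ of $f$ for small $\delta>0$. The function $b$ is continuous and satisfies $b(t,cg)=\operatorname{sgn}(c)b(t,g)$ for $c\neq0$. It is bounded by some $b_0$, because $2\sqrt\delta\,r^2\sqrt Q\le Q+\delta r^4$.

*Step 2: reduction to finitely many derivatives.* Write $V=V_{[-L,0]}$. By (E1), there is a symmetric open neighborhood $\mathcal O$ of $0$ on which $(2b_0+1)V\le\varepsilon$. Fix $\eta\in(0,1)$ with $2\eta\sup V\le\varepsilon$.

By analyticity and compactness, $J(t)\ne0$ on $X=[-L,0]\times(\mathcal G\setminus\mathcal O)$ for all large $M$. Consider the pairs $(t,g),(t,\tilde g)\in X$ whose vectors $J(t)$ are positively proportional and for which $|b(t,g)-b(t,\tilde g)|\ge\eta$. These pairs form compact sets that decrease with $M$. A pair belonging to all of them would have $g=c\tilde g$ with $c>0$, which is impossible. So one of the sets is empty, and we fix such an $M\ge2$.

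Thus $b$ varies by less than $\eta$ on each fiber of the continuous map $\pi(t,g)=(-t,J(t)/|J(t)|)$ on the compact set $X$. A partition of unity gives a continuous $\Theta_0$ on $[0,L]\times\mathbb S^M$ with $|\Theta_0|\le b_0$ and $|\Theta_0\circ\pi-b|\le\eta$. Taking its odd part in the second argument preserves both bounds.

*Step 3: threshold units.* Approximate $\Theta_0$ within $\eta$ by a polynomial that is odd in the second argument. Multiply it by a cutoff in $\Delta$, with values in $[0,1]$ and compact support in $(0,L)$, that equals one wherever some $\beta_i(-\Delta)\ne0$. Call the result $\Theta$.

The transform $m\mapsto\int\operatorname{sgn}\langle w,\cdot\rangle\,m(w)\,dw$ multiplies each spherical harmonic of odd degree by a nonzero constant [18, Sec. 3.4]. Hence $\Theta$ has the stated form with $m$ odd in $w$. Replacing $m$ by $2\max(m,0)$ leaves $\Theta$ unchanged.

Replacing $b$ by $\Theta$ in the event sum costs at most $2\eta V\le\varepsilon$ outside $\mathcal O$, and at most $(2b_0+1)V\le\varepsilon$ inside it. ∎

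### C. Time-multiplexing without a clock

Events are not evenly spaced. Measurements triggered by different events can overlap, and events can be arbitrarily close together. We control overlaps by using delays with distinct differences, as in the frequency assignment of [19]. We control close events by giving each measurement its own time scale.

**Lemma 4.** *For $f$ and $\varepsilon$ as in Lemma 3, there are $\varphi_3,\varphi_4,\psi\in C_c^\infty(0,\infty)$ such that*

$$z=\psi*\operatorname{sat}(\varphi_3*p,\ \varphi_4*p)$$

*satisfies $|z(t)-f(g(t+\cdot))|\le4\varepsilon$ for all $g\in\mathcal G$ and $t\in\mathbb R$.*

*Proof.* By shift invariance, it suffices to consider $t=0$.

*Step 1: fixed data.* Take $L,M,m$ from Lemma 3, and let $\bar m$ be the integral of $m$. By compactness, the functions $t\mapsto f(g(t+\cdot))$ are uniformly equicontinuous. Choose a smooth probability density $\psi$ supported in $(0,1)$, so close to $0$ that convolution with it changes these functions by at most $\varepsilon$. Then (6) gives $|f(g)-Y(g)|\le3\varepsilon$, where

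$$Y(g)=\sum_\tau e(\tau)|g(\tau)|\int\psi(-\tau-\Delta)\,\Theta(\Delta,J(\tau))\,d\Delta.$$

Let $W=[-L-1,0]$. Choose a neighborhood $\mathcal O$ of $0$ on which $|f|\le\varepsilon$ and $\bar m\|\psi\|_\infty V_W\le\varepsilon$. By (E2), every $g\notin\mathcal O$ has at most $K$ events in $W$, for some $K$. Fix $\rho\in C_c^\infty(-1,1)$ with $\int\rho=0$ and $\int|\rho|=1$.

Now let $\eta>0$ be small. Constants in $O(\cdot)$ depend only on the data fixed so far.

*Step 2: delays and weights.* We choose $n\ge1/\eta$ points $(\Delta_i,w_i)\in(0,L)\times\mathbb S^M$ with two properties. First, the differences $\Delta_i-\Delta_{i'}$, $i\ne i'$, are nonzero and distinct. Second, for every $t$ and every $J\ne0$,

$$\frac{\bar m}{n}\sum_i\psi(t-\Delta_i)s_i=\int\psi(t-\Delta)\Theta(\Delta,J)\,d\Delta+O(\eta)\tag{7}$$

whenever $s_i\in[-1,1]$ and $s_i=\operatorname{sgn}\langle w_i,J\rangle$ for all $i$ with $|\langle w_i,J\rangle|\ge\eta|J|$.

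To obtain (7), approximate $m\,d\Delta\,dw$ weakly by measures with $n$ atoms of equal mass. Weak convergence is uniform on bounded equicontinuous families. For unit $J$, apply this to $\psi(t-\Delta)\operatorname{sat}(\langle w,J\rangle/\eta,1)$ and to $\max(0,2-|\langle w,J\rangle|/\eta)$. The latter has integral $O(\eta)$, and so bounds the mass of the undetermined indices. A small generic perturbation of the delays gives the first property.

*Step 3: kernels.* Choose $\ell_1>0$ such that $n\ell_1\le\eta^3$, all intervals $[\Delta_i-\ell_1,\Delta_i+\ell_1]$ lie in $(0,L)$, and distinct members of $\{\Delta_i-\Delta_{i'}:1\le i,i'\le n\}$ are more than $4\ell_1$ apart. For $i=1,\dots,n$, choose successively:

- $\chi_i\in C_c^\infty(-\ell_i,\ell_i)$ with $|\chi_i|\le2$ and $2\chi_i^{(M-k)}(0)=w_{i,k}$ for $0\le k\le M$, by cutting off the Taylor polynomial;
- $\delta_i\in(0,\ell_i)$ with $\delta_i\|\chi_i\|_{C^{M+1}}\le\eta^3$;
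- $\ell_{i+1}=\eta\delta_i/4$.

Put $\rho_i(t)=\rho(t/\delta_i)/\delta_i$ and

$$\varphi(t)=\sum_i\chi_i^{(M+1)}(t-\Delta_i),\qquad\varphi_4(t)=\frac{\bar m}{2n}\sum_i\dot\rho_i(t-\Delta_i).$$

Let $v_1=\varphi*p$ and $v_2=\varphi_4*p$. Set $\varphi_3=\Gamma\varphi$, with $\Gamma\ge2\eta^{-2}\sup_{g,t}|v_2(t)|$. Then $\operatorname{sat}(\Gamma v_1,v_2)=s\,|v_2|$, where $|s|\le1$ and

$$s(t)=\operatorname{sgn}v_1(t)\quad\text{whenever }|v_1(t)|\ge\eta^2/2.\tag{8}$$

The distributional derivatives of $p$ are

$$p^{(q+1)}=\sigma g^{(q+1)}+2\sum_\tau e(\tau)\sum_{k=0}^qg^{(k)}(\tau)\,\boldsymbol\delta_\tau^{(q-k)},\qquad q\ge0,\tag{9}$$

where $\boldsymbol\delta_\tau$ is the Dirac mass at $\tau$. The case $q=0$ gives $\|v_2\|_{L_1[-1,0]}\le\bar mV_W$. For $g\in\mathcal O$, we obtain $|z(0)|\le\varepsilon$ and $|f(g)|\le\varepsilon$, which settles that case.

Assume from now on that $g\notin\mathcal O$. Since $z(0)$ depends only on $p$ restricted to $W$, we may hold $\sigma$ constant on each side of $W$. There are then at most $K$ events in total. By (9),

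$$v_1(t)=2\sum_{i,\tau}e(\tau)\sum_{k=0}^Mg^{(k)}(\tau)\chi_i^{(M-k)}(t-\tau-\Delta_i)+O(\eta^3),\tag{10}$$

$$v_2(t)=\frac{\bar m}{n}\sum_{i,\tau}e(\tau)g(\tau)\rho_i(t-\tau-\Delta_i)+r_2(t).\tag{11}$$

In (10) we used $\sum_i\|\chi_i\|_1\le4n\ell_1$. In (11), $\|r_2\|_{L_1[-1,0]}=O(\eta)$, because $\int\rho_i=0$ and $\sigma\dot g$ has variation $O(1)$ on $W$.

*Step 4: few measurements are disturbed.* Call an index $i$ *bad* if there are events $\tau,\tau'$ with

$$4\ell_{i+1}<|\tau-\tau'|\le4\ell_i,\qquad\text{or}\qquad|\tau+\Delta_i-\tau'-\Delta_{i'}|\le2\ell_1\ \text{ for some }i'\ne i.$$

For each ordered pair of events, each condition holds for at most one $i$. Hence at most $2K^2$ indices are bad. Their contribution to (11) has $L_1$ norm $O(1/n)=O(\eta)$.

For a good index $i$, the events split into clusters $C$ of diameter at most $\eta\delta_i$, separated by more than $4\ell_i$. Choose $\tau_C\in C$ and put $e_C=\sum_{\tau\in C}e(\tau)$. Directions alternate, so $e_C\in\{-1,0,1\}$. Up to $O(\eta)$ in $L_1[-1,0]$, the signal $v_2$ equals

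$$\frac{\bar m}{n}\sum_{i\text{ good}}\sum_Ce_C\,g(\tau_C)\,\rho_i(t-\tau_C-\Delta_i).\tag{12}$$

These pulses are supported in the pairwise disjoint intervals $I_{i,C}=\tau_C+\Delta_i+[-\delta_i,\delta_i]$. On $I_{i,C}$, only terms with index $i$ and $\tau\in C$ survive in (10). By the choice of $\chi_i$ and $\delta_i$,

$$v_1(t)=e_C\langle w_i,J(\tau)\rangle+O(\eta^3)\qquad(t\in I_{i,C},\ \tau\in C).\tag{13}$$

*Step 5: summation.* Let $\bar s_{i,C}=\int s(t)|\rho_i(t-\tau_C-\Delta_i)|\,dt\in[-1,1]$. From (12),

$$z(0)=\frac{\bar m}{n}\sum_{i\text{ good}}\sum_C|e_C|\,|g(\tau_C)|\,\psi(-\tau_C-\Delta_i)\,\bar s_{i,C}+O(\eta).$$

For good $i$ and $\tau\in C$, set $s_{i,\tau}=e_C\bar s_{i,C}$ if $e_C\ne0$, and $s_{i,\tau}=\operatorname{sgn}\langle w_i,J(\tau_C)\rangle$ otherwise. In both cases $\sum_{\tau\in C}e(\tau)s_{i,\tau}=|e_C|\bar s_{i,C}$. For bad $i$, set $s_{i,\tau}=\operatorname{sgn}\langle w_i,J(\tau)\rangle$. Then

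$$z(0)=\sum_\tau e(\tau)|g(\tau)|\,\frac{\bar m}{n}\sum_i\psi(-\tau-\Delta_i)s_{i,\tau}+O(\eta).$$

Events with $|J(\tau)|<\eta$ contribute $O(\eta)$ both here and to $Y(g)$. For any other event, $|\langle w_i,J(\tau)\rangle|\ge\eta|J(\tau)|$ implies $|\langle w_i,J(\tau)\rangle|\ge\eta^2$. For small $\eta$, this forces $s_{i,\tau}=\operatorname{sgn}\langle w_i,J(\tau)\rangle$, by (8), (13) and $J(\tau_C)-J(\tau)=O(\eta^3)$.

Thus (7) applies and gives $z(0)=Y(g)+O(\eta)$. Taking $\eta$ small completes the proof. ∎

### D. Proof of Theorems 1 and 2

Every cascade is time-invariant and scale-invariant, and has fading memory by (3). These properties survive uniform limits, which proves the "if" part of Theorem 1.

Next, we express each target as a continuous, scale-invariant function on $\mathcal G$.

- For Theorem 1, take $F_0=0$. The map $u\mapsto g$ is continuous and injective on the compact set $\mathcal B$. It is therefore a homeomorphism onto $\mathcal G$, and $f$ transfers to $\mathcal G$.
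- For Theorem 2, take $F_0(s)=T(\infty)+(T(0)-T(\infty))/(s+1)$. Then $T_0(\omega)=T(\omega)-F_0(j\omega)$ vanishes at $0$ and $\infty$. The quantity $f=\sum_l\operatorname{Re}(T_0(\omega_l)a_l)$ is determined by $g$. It is continuous on the compact parameter set $\{\sum|a_l|\le1\}\times[0,\infty]^N$, and hence on its quotient $\mathcal G$.

Apply Lemma 4 to this $f$. Three replacements turn $z$ into $F_5x_2$, each with an arbitrarily small uniform error.

First, replace $p$ by $\operatorname{sat}(\Gamma_0\dot g,g)$. The $L_1$ error on $[0,1]$ is $\int_0^1\max(0,|g|-\Gamma_0|\dot g|)\,dt$. This is continuous in $g$. It decreases to zero as $\Gamma_0\to\infty$, because a nonzero $g$ is analytic and nonconstant. By Dini's theorem the convergence is uniform on $\mathcal G$, and hence on all unit intervals. Since $\varphi_3,\varphi_4$ are bounded with compact support and $\operatorname{sat}$ is Lipschitz, the change in $z$ tends uniformly to zero.

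Second, replace both saturations by $\mathcal H_\alpha$ with $\alpha$ large. Their inputs are uniformly Lipschitz, so Lemma 1 applies.

Third, approximate the kernels $\Gamma_0\ddot\varphi_0,\ \dot\varphi_0,\ \varphi_3,\ \varphi_4,\ \psi$ in $L_1(0,\infty)$ by impulse responses of stable, strictly proper rational filters $F_1,\dots,F_5$. This is possible because the functions $t^ke^{-t}$ span a dense subspace. By (3), the output depends continuously on the kernels, uniformly for $|u|\le1$.

This proves Theorem 1, and Theorem 2 for $\sum|a_l|\le1$. Scale invariance gives the general case. ∎

## V. Limitations of parallel structures

A *parallel bank* of size $k$ has the form

$$y=F_0u+\sum_{i=1}^kF_{3,i}\,\mathcal H_i(F_{1,i}u,F_{2,i}u),\tag{14}$$

with stable proper real rational filters of any order, and elements (1) with any parameters.

**Theorem 3.** *For every band and every $k$, there is an admissible $\mathcal N$ such that every bank (14) has $\sup_t|y(t)-(\mathcal Nu)(t)|\ge1/2$ for some two-tone input $u\in\mathcal B$.*

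*Proof.* Choose an integer $q$ and $\omega_0>0$ with $q\omega_0$ and $(q+1)\omega_0$ in the band. For $r\in[0,1]$, let

$$u_r(t)=\tfrac12\big(\cos q\omega_0t+r\cos(q+1)\omega_0t\big).$$

For each element, $v_1$ and $v_2$ are zero-mean trigonometric polynomials of degree at most $q+1$. The state vanishes at the zeros of $v_2$, so the steady state is unique and periodic.

Consider $v_2$ and the two functions $\omega_hv_1-k_l(\dot v_2+\alpha_hv_2)$, $l=1,2$. The zeros of those that do not vanish identically cut a period into a number of intervals bounded in terms of $q$. On each interval, each sector boundary either holds the state once reached or cannot be reached from the interior. So the solution has at most two pieces there. Each piece is either $k_lv_2$, or a trigonometric polynomial plus a multiple of $e^{-\alpha_ht}$.

Let $c(r)$ be the coefficient of $\cos q\omega_0t$ in $y$. It depends on a bounded number of real parameters, namely those of the elements and the values of the filters at the two frequencies. By quantifying over the breakpoints and integration constants, its graph can be defined using arithmetic, the exponential, and sine on a bounded interval.

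This structure is o-minimal [20], so the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. Hence $c$ changes sign on $[0,1]$ at most $D$ times, with $D$ depending only on $k$, $q$ and $\omega_0$.

Choose convolution operators $A_1,A_2$ with integrable complex kernels such that $A_1u_r=e^{jq\omega_0t}$ and $A_2u_r=re^{j(q+1)\omega_0t}$. Define

$$\mathcal Nu=\operatorname{Re}(A_1u)\,\cos\frac{2\pi(D+1)|A_2u|}{|A_1u|+|A_2u|},$$

with value zero where the denominator vanishes. This operator is admissible. Its coefficient of $\cos q\omega_0t$ on $u_r$ alternates $D+1$ times between $1$ and $-1$. An error below $1/2$ on every $u_r$ would force $D+1$ sign changes of $c$. ∎

For linear targets there is an exact obstruction in the memoryless limit. The proof in Section IV shows that Theorem 2 remains true in this limit.

**Theorem 4.** *Replace each $\mathcal H_i$ in (14) by a Lipschitz function $h_i:\mathbb R^2\to\mathbb R$, such as $\operatorname{sat}$. If $\operatorname{rms}(y-Tu)\le\gamma\operatorname{rms}(u)$ for all inputs with $3k+2$ tones, then $\gamma\ge d(T)$.*

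*Proof.* We combine Bussgang's decomposition [21] with a reduction to finitely many frequencies. Take a real $v\in L_2(0,\infty)$ of norm one. Let $\mu$ be the probability measure $|\hat v(\omega)|^2d\omega/\pi$ on $(0,\infty)$. Put

$$G_i=(F_{1,i},F_{2,i})^\top,\qquad \Sigma_i=\int\operatorname{Re}(G_iG_i^*)\,d\mu.$$

For a centered Gaussian vector $X$ with covariance $\Sigma_i$, choose $c_i\in\mathbb R^2$ such that $h_i(X)-c_i^\top X$ is orthogonal to $X$. The filter $F=F_0+\sum_iF_{3,i}c_i^\top G_i$ is stable and causal, so

$$\int|F-T|^2d\mu=\|(F-T)v\|_2^2\ge\|Tv\|_{L_2(-\infty,0)}^2.$$

By Richter's theorem [22], the integrals of $q$ real integrable functions against a positive measure can be matched by a positive measure with at most $q$ atoms. So there are at most $3k+2$ distinct frequencies $\omega_l$, with masses $\mu_l$, that reproduce the total mass, all $\Sigma_i$, and $\int|F-T|^2d\mu$.

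In (4), take independent circular Gaussian $a_l$ with $\mathbb E|a_l|^2=2\mu_l$. Then $u$ is a stationary Gaussian process, and $X=(G_iu)(t)$ has covariance $\Sigma_i$. Every real-linear function of the amplitudes is a linear function of $X$ plus a centered variable independent of $X$. It is therefore orthogonal to $h_i(X)-c_i^\top X$. It follows that $y-Fu$ is orthogonal to $(F-T)u$, and

$$\gamma^2=\gamma^2\,\mathbb E\operatorname{rms}(u)^2\ge\mathbb E\operatorname{rms}(y-Tu)^2\ge\int|F-T|^2d\mu.$$

Taking the supremum over $v$ and using (5) gives the result. ∎

**Remark 2.** For noncausal $T$, no single cascade has small relative rms error for all $N$. Suppose that $\operatorname{rms}(y-Tu)\le\gamma\operatorname{rms}(u)$ for every finite sum of sinusoids. By Fourier approximation and (3), this also holds for periodic repetitions of a pulse $v\in C_c^\infty(0,\infty)$. As the period grows, $y\to0$ and $Tu\to Tv$ on each interval $[-R,0]$. Hence $\|Tv\|_{L_2(-\infty,0)}\le\gamma\|v\|_2$, and (5) gives $\gamma\ge d(T)$.

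## VI. Examples

### A. Phase lead without gain loss

Let $T(\omega)=(1+j\omega)/(1-j\omega)$. This response has unit gain and phase lead $2\arctan\omega$. Its unstable part $2/(1-s)$ has Hankel norm one, so $d(T)=1$. Every LTI filter therefore has a worst-case error of at least 100%. By Theorem 4, so does every structure (14) with one memoryless element, on five tones.

By Theorem 2, two FHIGS achieve any prescribed accuracy $\varepsilon$ on any prescribed number of tones. If the frequencies are distinct and a tone carries at least a fraction $1/R$ of $\sum|a_l|$, its complex gain is within $2R\varepsilon$ of $T(\omega_l)$. Thus gain loss can be made arbitrarily small over any finite dynamic range, without knowing the interfering frequencies. The same holds when $T$ is the describing function of HIGS.

### B. Disturbance rejection without the waterbed effect

Let $P\ne0$ be a strictly proper real rational plant with measured output $y_p=Pu_p+w$. Let $S_0$ be the sensitivity of a stabilizing LTI controller.

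**Corollary 1.** *Let $S:[0,\infty)\to\mathbb C$ be continuous, with $S(0)$ real. Assume that $S(\omega)=S_0(j\omega)$ for large $\omega$ and near every imaginary-axis pole or zero of $P$. For every $N$ and $\varepsilon>0$, there is a controller made of LTI blocks and two FHIGS such that:*

1. *for every bounded $w$, all closed-loop solutions converge exponentially to a unique steady state, which is zero if $w=0$;*
2. *for every $N$-tone $w$ with amplitudes $a_l$, the steady state satisfies $|y_p-Sw|\le\varepsilon\sum|a_l|$.*

*Proof.* Take a stable coprime factorization $P=P_n/P_d$. Use the observer-based Youla structure [23] around the given controller, with a cascade $\mathcal C$ as the free parameter. The input of $\mathcal C$ is $P_dw$ plus an exponentially decaying term, regardless of its output. The closed loop is thus a feedforward connection of stable LTI systems and $\mathcal C$, and item 1 follows from Lemma 1.

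In steady state, $y_p=S_0w-P_n\,\mathcal C(P_dw)$. The function $T=(S_0-S)/(P_nP_d)$, taken as zero where $S=S_0$, is a target response. Since $P_dw$ has $N$ tones, Theorem 2 gives item 2. ∎

Given $\epsilon>0$ and a compact band containing no plant zeros, one may take $|S|\le\epsilon$ on the band and $|S|\le1+\epsilon$ everywhere. If $P$ has a zero in the open right half-plane, the Poisson integral rules this out for LTI controllers when $\epsilon$ is small [2].

## VII. Conclusion

Two FHIGS in series approximate every time-invariant, scale-invariant fading-memory operator on bounded band-pass signals. Among feedforward structures, two is the smallest number for which this holds. The same cascade gives approximate superposition, with freely assigned gain and phase, for any prescribed number of tones.

These are existence results about steady states. The construction uses very fast filters with large gains, and gives no useful bound on transients or on the amplification of noise outside the signal class. Finding the least filter order and gain for a given accuracy remains open. It is also open whether a single FHIGS with finite $\alpha_h$ can satisfy Theorem 2 for every $N$, since Theorem 3 uses nonlinear targets and Theorem 4 uses memoryless elements.

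## Appendix

### A. Proof of Lemma 1

Let $r$ be the last term in (3). Where $x-x'>r$, we have $x>-|v_2|$ and $x'<|v_2'|$. Hence $\lambda\ge0\ge\lambda'$, and

$$\tfrac{d}{dt}(x-x')\le-\alpha(x-x'-r).$$

Together with the symmetric estimate, this gives (3). Solutions started at $t_0\to-\infty$ therefore converge to a unique solution on $\mathbb R$.

The signal $q=\operatorname{sat}(v_1,v_2)$ is the median of $v_1$, $v_2$ and $-v_2$, so it has Lipschitz constant $\Lambda$. Where $x>q$, we have $q<|v_2|$, and hence $v_1\le q$. We also have $\lambda\ge0$ there. Thus $\frac d{dt}(x-q)\le-\alpha(x-q)+\Lambda$. Boundedness on $\mathbb R$ gives $x-q\le\Lambda/\alpha$, and the lower bound is symmetric. ∎

### B. Proof of Lemma 2

*(G1).* Every $g$ is bounded with compact spectrum, and is therefore entire. The invariance properties are immediate. The set $\mathcal B$ is compact by Bernstein's inequality and the Arzelà–Ascoli theorem, and $u\mapsto g$ is continuous. In the $N$-tone case, the prefilter decays faster than every power of $\omega$. So $g$ and all its derivatives depend continuously on the parameters in the compact set $\{\sum|a_l|\le1\}\times[0,\infty]^N$, where a tone at infinity contributes zero.

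*(G2).* Between two zeros of a nonzero analytic $g$, the function $g^2$ has a strict local maximum. So if (G2) fails, then after a shift and a change of sign, $g>0$ on $(-\infty,0]$. This is impossible for an almost periodic function with zero mean, which settles the $N$-tone case.

For band-pass signals the conclusion is classical (cf. [24]), and we include the argument. Take a real integrable kernel whose Fourier transform equals $1/(j\omega)$ near the band, and let $A$ be its $L_1$ norm. Repeated convolution gives successive antiderivatives $g_k$ of $g$ with $|g_k|\le A^k\|g\|_\infty$.

On $(-\infty,0]$, the function $g_1$ increases. Its limit at $-\infty$ is zero because $g_2$ is bounded. By induction, the same holds for all $g_k$, and

$$g_{k+1}(0)=\int_{-\infty}^0\frac{|t|^k}{k!}\,g(t)\,dt.$$

Hence $\int_{-\infty}^0e^{|t|/(2A)}g\,dt<\infty$. Jensen's inequality gives $\int_{-k-1}^{-k}\log g\,dt\le-k/(2A)+O(1)$, so $\int\log|g|/(1+t^2)\,dt=-\infty$. But this integral is finite for every nonzero entire function of exponential type that is bounded on $\mathbb R$ [25], a contradiction.

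*(G3).* It suffices to consider large $\nu$.

In the band-pass case, let $R=\nu/(6\omega_b)-1$. Bernstein's inequality and the remainder formula for interpolation at the $\nu$ zeros give

$$|\dot g(t)|\le\|g\|_\infty\,\omega_b^{\nu+1}(R+1)^\nu/\nu!=O(2^{-\nu})\qquad(|t|\le R).$$

So $g$ varies by $O(\nu2^{-\nu})$ on $[-R,R]$. The quantity $(g_2(R)-2g_2(0)+g_2(-R))/R^2$ is a weighted average of $g$ over this interval, and is $O(\nu^{-2})$. This proves (G3) for $\mathcal B$.

In the $N$-tone case, let $q=8N+4$. Some subinterval of $[0,1]$ of length at most $2q/\nu$ contains $q$ zeros of $\dot g$. At a point $t_0$ of this subinterval, Rolle's theorem and the uniform bound on $g^{(q+1)}$ give

$$g^{(i)}(t_0)=O(\nu^{2N-q}),\qquad1\le i\le2N.$$

Let $\xi$ be the part of $\dot g$ with frequencies at most $\nu$. The remaining part and its first $2N$ derivatives are $O(\nu^{-q})$, by the decay of the prefilter. Hence $\xi^{(i)}(t_0)=O(\nu^{2N-q})$ for $i<2N$.

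There are $\theta_1,\dots,\theta_{2N}\in[-\nu,\nu]$ such that the functions $\xi_i=\prod_{l\le i}(\frac d{dt}-j\theta_l)\xi$ satisfy $\xi_{2N}=0$. Moreover,

$$\xi_i(t_0)=O(\nu^{4N-q}),\qquad|\xi_i(t)|\le|\xi_i(t_0)|+\Big|\int_{t_0}^t|\xi_{i+1}|\Big|.$$

Iterating gives $\xi(t)=O(\nu^{8N-q})=O(\nu^{-4})$ for $|t-t_0|\le\nu^2$. Thus $g$ varies by $O(\nu^{-2})$ on this interval, which contains $[0,1]$. Its mean there is also $O(\nu^{-2})$, because its antiderivative $\varphi_0*u$ is bounded. This proves (G3). ∎
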